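# Running Subagging in Reverse: Inference on the Optimal Value Yields a Near-Optimal Treatment Regime at Quadratic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for the mean outcome under an optimal treatment regime are usually built by learning a regime and then evaluating it. They require the learned regime to have regret $o(n^{-1/2})$. In special models, however, the optimal value can be estimated long before any good regime can be learned. We determine how large this gap can be. In every convex model of bounded Kullback–Leibler radius, an estimator of the optimal value with error $e_n$ from $n$ patients can be converted into a learner with regret $O(e_n+n^{-1/2})$ from $O(n^2)$ patients. Any lower confidence bound likewise becomes a bound on the value of an explicit regime. The conversion is a black-box algorithm based on a subagged jackknife. It needs no smoothness, margin or uniqueness condition.

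Consequently, uniform root-$n$ estimation of the optimal value forces the minimax regret to be $O(n^{-1/4})$. The bound improves to $O(n^{-(1+\kappa_0)/4})$ when the law can be estimated with Kullback–Leibler risk $O(n^{-\kappa_0})$, and to $O(n^{-1/3})$ for contrast classes that are symmetric in the two treatments. We prove that all of these exponents are sharp. We also treat nonconvex classes defined by a margin condition with ties, and multi-stage studies, where our bound has no explicit dependence on the number of stages.

**Keywords:** optimal (dynamic) treatment regime; optimal value function; regret; subsample aggregating; nonregularity

## 1. Introduction

A study in precision medicine can address two questions. One is which treatment each patient should receive, and it is answered by an optimal treatment regime (OTR). The other is how well the population would do under that regime, and it is answered by a single number, the optimal value. Investigators often want the second answer first, since it tells them whether the search for a regime is worth its cost.

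Inference on the optimal value is difficult when some patients respond equally to both treatments. In such nonregular cases, regular estimators generally do not exist (Hirano and Porter, 2012). Luedtke and van der Laan (2016) obtained root-$n$ confidence intervals with an online estimator. Shi, Lu and Song (2020) obtained shorter intervals by subsample aggregating (subagging). Both methods evaluate learned regimes, and both need the regret of these regimes to be $o(n^{-1/2})$. This is the role of Condition (A4) in Shi et al. (2020). Recent smoothing and plug-in methods impose related conditions on the margin and the regression error (Whitehouse et al., 2026; Chen et al., 2025). All of these works derive evaluation from learning.

Much less is known about the opposite direction. In Gaussian linear models, the best achievable performance can be estimated from roughly the square root of the sample needed to achieve it (Kong and Valiant, 2018; Kong et al., 2020). Lee et al. (2023) and Koch et al. (2026) found other models in which evaluation is possible before learning is, and Bastani et al. (2026) compared several policy learning tasks. These results concern particular models. They leave open whether the optimal value could be known to root-$n$ accuracy while no useful regime is learnable at all.

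In this paper, we show that this cannot happen in convex models, and we find the exact size of the possible gap. Specifically, we prove that:

- Any value estimator or lower confidence bound based on $n$ patients yields an explicit regime with a matching guarantee from $O(n^2)$ patients (Theorems 2 and 3).
- Root-$n$ estimation forces regret $O(n^{-(1+\kappa_0)/4})$, where $\kappa_0\in[0,1]$ is the exponent for estimating the law. For symmetric contrast classes it also forces regret $O(n^{-1/3})$ (Corollary 4 and Theorem 5).
- These exponents cannot be improved. In particular, Condition (A4) is not necessary for uniformly valid root-$n$ intervals, even when every law in the model is nonregular (Theorem 7).

The closest general results come from learning theory. Vadhan (2017) and Kothari and Livni (2018) convert tests that refute random labels into classifiers. The latter reduction uses a hybrid argument and boosting, and its sample cost is cubic. Gollakota et al. (2023) relate testable learning to Rademacher complexity within a quadratic factor. The last two works require the test to be valid for arbitrary label distributions, whereas a value estimator is typically valid only within a model. Quadratic relations between goodness-of-fit testing and estimation are known for particular families (Gerber and Polyanskiy, 2022; Jia and Polyanskiy, 2025).

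Our algorithm builds on several established ideas. It adjusts a simulator until a given statistic cannot tell it from the truth, as in Trevisan et al. (2009) and Dwork et al. (2021), using stochastic mirror descent (Nemirovski et al., 2009). Extracting an influence function from an estimator goes back to Klaassen (1987). The new step is to estimate the direction of adjustment by subagging. The variance reduction that subagging gives to arbitrary algorithms (Bühlmann and Yu, 2002; Shi et al., 2020; Soloff et al., 2024) is what brings the cost down from cubic to quadratic.

Section 2 presents the algorithm and its guarantees for a point treatment study. Section 3 proves optimality, and Section 4 treats multi-stage studies. Section 5 is a discussion. Proofs are in Appendix A.

## 2. Point Treatment Study

### 2.1. Optimal Value, Regret and Convex Models

A patient's record is $O=(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Records are i.i.d. from an unknown law $P$ in a model $\mathcal P$. We assume the following throughout Sections 2 and 3.

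(B1) Consistency and no unmeasured confounding hold. The propensity score $\pi(a,x)$ is known and is at least $c_0>0$.

Let $\mathcal D$ be any class of regimes. Define

$$
\psi_d(O)=\frac{\mathbb I\{A=d(X)\}}{\pi(A,X)}Y,\qquad V_P(d)=P\psi_d,\qquad V_0(P)=\max_{d\in\mathcal D}V_P(d),
$$

where $Pf=\int f\,dP$. We assume that the maximum is attained, and that maximizers and projections are chosen measurably. Maximizers need not be unique. The minimax regret is

$$
R_N=\inf_{\widehat d}\ \sup_{P\in\mathcal P}\ \mathrm E\{V_0(P)-V_P(\widehat d)\},
$$

where the infimum is over possibly randomized learners that use $N$ records.

Write $\mathrm{KL}$ for the Kullback–Leibler divergence. We use two conditions on the model.

(B2) $\mathcal P$ is convex and closed in total variation.

(B3) For some $\rho>0$, an initial estimator $Q_0$ computed from $N_0\ge0$ records satisfies $\mathrm E\,\mathrm{KL}(P\|Q_0)\le\rho^2$ for every $P\in\mathcal P$.

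Condition (B3) does not require consistency. For a binary outcome and a fixed covariate law, it holds with $N_0=0$ and $\rho^2=\log 2$.

Our main example is the *contrast model*. Fix a covariate law $\mu$ and a class $\mathcal T$ of functions bounded in absolute value by $1/2$, and let $\mathcal D$ contain all regimes. Under $P_\tau$, $\tau\in\mathcal T$, we have $X\sim\mu$, the treatment is a fair coin, and $Y$ is Bernoulli with mean $\{1+(2A-1)\tau(X)\}/2$. Then $\tau$ is the contrast function, and $Z=(2A-1)(2Y-1)$ has conditional mean $\tau(X)$. With norms taken under $\mu$,

$$
V_0(P_\tau)=\frac{1+\|\tau\|_1}{2},\qquad \mathrm{KL}(P_\tau\|P_f)\le\frac43\|\tau-f\|_2^2. \tag{1}
$$

The inequality follows by bounding $\mathrm{KL}$ by the chi-squared divergence. Thus (B2) holds whenever $\mathcal T$ is convex and closed in $L_1(\mu)$, and (B3) follows from a mean squared error bound for the contrast, such as (A6) of Shi et al. (2020).

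The form of the outcome distribution is no restriction on the learner. In any trial with fair randomization and contrast $\tau$, draw $Z\in\{-1,1\}$ with mean $(2A-1)(2Y-1)$. Then draw a new fair treatment and define the outcome from $Z$. This gives a record from $P_\tau$. Regret bounds for the contrast model therefore hold for arbitrary baseline means and outcome distributions.

### 2.2. The Challenge in Passing from Evaluation to Learning

Some condition on the model is needed. If $\mathcal T$ consists of all functions with $|\tau|\equiv1/2$, then $V_0=3/4$ is known without data, although the OTR is arbitrary. Convexity excludes this example, because averaging contrasts with different OTRs lowers the optimal value.

A gap remains under convexity. Let $X$ be uniform on $p$ cells, and let $\mathcal T$ contain all contrasts bounded by $1/2$. Then $V_0\ge1/2+\|\tau\|_2^2$. The U-statistic with kernel $pZZ'\mathbb I(X=X')$ is unbiased for $\|\tau\|_2^2$ and has variance $O(1/n+p/n^2)$. Take $n$ to be a large multiple of $\sqrt p$. Chebyshev's inequality then gives a valid 95% lower bound that exceeds $0.7$ with probability at least $0.95$ whenever $|\tau|\equiv1/2$.

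If the signs of $\tau$ are random, however, any regime learned from $N$ records has expected value at most $1/2+N/(4p)$, since it can only guess in unobserved cells. Realizing the certified benefit takes order $n^2$ records. We show that no convex model is worse than this one.

### 2.3. The Subagged Jackknife Update

Let $T$ be a statistic of $n$ records, and let $Q$ be our current guess for $P$. If the mean of $T$ is larger under $P$ than under $Q$, the following update moves $Q$ toward $P$.

**Step 1.** Input $Q$, $T$, a step size $\eta>0$ and $2n$ new records.

**Step 2.** Draw $U$ from the arcsine density $\omega(u)\propto\{u(1-u)\}^{-1/2}$ on $(0,1)$. Independently keep each record with probability $U$, and otherwise replace it by a draw from $Q$. Call the results $O'_1,\dots,O'_{2n}$.

**Step 3.** Draw subsets $\mathcal I_1,\dots,\mathcal I_n$ of $\{1,\dots,2n-1\}$, each of size $n-1$, independently and uniformly. For a generic record $o$, define

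$$
g(o)=\frac1{\omega(U)}\sum_{b=1}^n\big\{T(O'_{\mathcal I_b},o)-T(O'_{\mathcal I_b},O'_{2n})\big\}.
$$

**Step 4.** Output the law $Q^+$ given by $dQ^+\propto\big(\eta g+\sqrt{1+\eta^2g^2}\big)\,dQ$.

If $T$ is randomized or depends on the order of its arguments, each $b$ receives its own random seed and uniform ordering. These are shared by the two terms and do not depend on $o$. The form of the tilt follows Catoni (2012), and it lets us work with second moments only.

**Lemma 1** *Suppose that $\mathrm{KL}(P\|Q)<\infty$ and that $T$ has variance at most $\sigma_T^2$ under i.i.d. sampling from $uP+(1-u)Q$, for every $u\in[0,1]$. Then*

$$
\mathrm E\,\mathrm{KL}(P\|Q^+)\le\mathrm{KL}(P\|Q)-\eta(\mathrm E_PT-\mathrm E_QT)+20\eta^2n\sigma_T^2. \tag{2}
$$

If Step 3 used a single difference multiplied by $n$, the last term could be of order $\eta^2n^2\sigma_T^2$, and the final cost would be cubic. Overlapping subsamples remove a factor $n$ while only doubling the number of records.

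To remain in the model we use the following result (Csiszár, 1975, Theorems 2.1 and 2.2). Suppose that (B2) holds and that some member of $\mathcal P$ has finite divergence from $Q$. Then $\mathrm{KL}(\cdot\|Q)$ has a unique minimizer $\Pi Q$ over $\mathcal P$, and

$$
\mathrm{KL}(P\|\Pi Q)\le\mathrm{KL}(P\|Q)\quad\text{for all }P\in\mathcal P. \tag{3}
$$

Our learner starts from $Q_1=\Pi Q_0$ and runs $J$ rounds. In round $t$, it computes a regime $d_t$ that is optimal under $Q_t$. It then applies the update with a statistic $T_t$, specified below, and sets $Q_{t+1}=\Pi Q_t^+$. It returns a uniformly chosen member $\widehat d$ of $d_1,\dots,d_J$. In total it uses $N_0+2nJ$ records.

Suppose that each $T_t$ has variance at most $\sigma_T^2$ throughout $\mathcal P$, and take $\eta=\rho/(\sigma_T\sqrt{20nJ})$. Summing (2) and using (3) gives

$$
\frac1J\sum_{t=1}^J\mathrm E\big(\mathrm E_PT_t-\mathrm E_{Q_t}T_t\big)\le\frac{\rho^2}{\eta J}+20\eta n\sigma_T^2\le9\rho\sigma_T\sqrt{\frac nJ}. \tag{4}
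$$

The inner expectations hold the function $T_t$ fixed.

### 2.4. Learning from a Confidence Bound or an Estimator

Let $\mathbb P_n$ denote the average over the $n$ arguments of a statistic.

**Theorem 2** *Assume (B1)–(B3). Let $L$ be any statistic of $n$ records such that $\Pr_Q\{L>V_0(Q)\}\le\alpha$ for all $Q\in\mathcal P$. For $0<\delta<1$, set $\epsilon=c_0^{-1}\sqrt{\log(1/\delta)/(2n)}$, and run the learner with*

$$
T_t=\mathbb I(L>\mathbb P_n\psi_{d_t}+\epsilon),\qquad J=\lceil21n\rho^2/\delta^2\rceil.
$$

*If $L$ is computed from $n$ records independent of those used by the learner, then for every $P\in\mathcal P$,*

$$
\Pr\{V_P(\widehat d)\ge L-2\epsilon\}\ge1-\alpha-3\delta.
$$

The bound $L$ asserts only that some regime of value at least $L$ exists. Theorem 2 produces such a regime. The guarantee holds at each $P$ separately, so the regime is good wherever the confidence bound is informative.

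The learner is especially simple when $Y$ is binary, $\mathcal D$ is unrestricted, and $L$ is valid for all outcome regressions. In Step 2 we can keep $(X,A)$ and redraw only $Y$. The projection merely renormalizes the conditional law of $Y$. Starting from $h_1\equiv1/2$, the fitted regression is updated by

$$
\operatorname{logit}h_{t+1}(a,x)=\operatorname{logit}h_t(a,x)+\operatorname{arsinh}\{\eta g(x,a,1)\}-\operatorname{arsinh}\{\eta g(x,a,0)\},
$$

and $d_t(x)=\mathbb I\{h_t(1,x)>h_t(0,x)\}$. This version needs no knowledge of the covariate law. For fixed $\delta$, it uses $O(n^2)$ records and polynomially many calls to $L$, whatever the covariate space.

For point estimators we obtain a bound in expectation.

**Theorem 3** *Assume (B1)–(B3). Let $\widehat V$ be an estimator of $V_0$ from $n$ records, with absolute bias at most $\beta$ and standard deviation at most $\sigma$ throughout $\mathcal P$. With $T_t=\widehat V-\mathbb P_n\psi_{d_t}$, the learner satisfies*

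$$
\sup_{P\in\mathcal P}\mathrm E\{V_0(P)-V_P(\widehat d)\}\le2\beta+\frac{9\rho}{\sqrt J}\Big(\sigma\sqrt n+\frac1{2c_0}\Big). \tag{5}
$$

*In particular, if $\widehat V$ has root mean squared error (RMSE) at most $e_n$, then*

$$
R_N\le11e_n+\frac5{c_0\sqrt n}\qquad\text{for }N=N_0+2n\lceil n\rho^2\rceil.
$$

**Corollary 4** *Assume (B1) and (B2). Suppose that (B3) holds for each $N_0\ge 1$ with $\rho^2=O(N_0^{-\kappa_0})$, where $0\le\kappa_0\le1$.*

*(i) If $V_0$ can be estimated with RMSE $O(n^{-\gamma})$ uniformly over $\mathcal P$, where $0<\gamma\le1/2$, then $R_N=O(N^{-\gamma(1+\kappa_0)/2})$.*

*(ii) If it can be estimated with variance $O(1/n)$ and bias $o(n^{-1/2})$ uniformly over $\mathcal P$, then $R_N=o(N^{-(1+\kappa_0)/4})$.*

Conversely, sample splitting turns regret $R_n$ into RMSE $O(R_n^{1/2}+n^{-1/2})$. In these models, therefore, the optimal value is estimable at a polynomial rate if and only if an OTR is learnable at a polynomial rate. When $\kappa_0=1$, part (ii) shows that regret $o(N^{-1/2})$ is necessary for the bias and variance bounds that underlie Wald intervals.

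### 2.5. Symmetric Classes and Margin Conditions

A contrast class that favors neither treatment satisfies $\mathcal T=-\mathcal T$. If it is also convex, it is centered at $\tau\equiv0$, where every regime is optimal. Accuracy near this fully nonregular law has a stronger consequence.

**Theorem 5** *Consider a contrast model with $\mathcal T$ closed, convex and symmetric. Let $\widehat V$ be as in Theorem 3. For an absolute constant $C$ and every $J\ge1$,*

$$
R_{2nJ}\le16\beta+Cn\sigma^2/J.
$$

*Hence uniform RMSE $O(n^{-\gamma})$, with $0<\gamma\le1/2$, implies $R_N=O(N^{-\gamma/(2-\gamma)})$. Root-$n$ estimation implies $R_N=O(N^{-1/3})$.*

Sparsity and margin conditions destroy convexity. For such classes, it is enough that the estimator be accurate on combinations of two members. For contrasts $\tau,\tau'$, write

$$
\tau_\lambda=\{\lambda\tau'+(1-\lambda)\tau\}/5,\qquad 0\le\lambda\le3.
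$$

**Theorem 6** *Consider a contrast model satisfying (B3), whose class $\mathcal F$ is totally bounded in $L_1(\mu)$ but otherwise arbitrary. Let $\widehat V$ use $n\ge2$ records. Suppose that for all $\tau,\tau'\in\mathcal F$, its RMSE at $\tau_\lambda$ is at most $e_n$ for $\lambda\in\{0,1\}$ and for a set of $\lambda\in[2,3]$ of Lebesgue measure at least $0.9$. Then, for an absolute constant $C$,*

$$
R_N\le C(e_n+n^{-1/2})\qquad\text{whenever }N\ge C(N_0+n+n^2\rho^2)\log n.
$$

*In particular, let $\mathcal T$ be convex, symmetric and totally bounded. For $0<\alpha_0<1$, define*

$$
\mathcal T(\bar c)=\Big\{\tau\in\mathcal T:\int_{\tau\ne0}|\tau|^{-\alpha_0}d\mu\le\bar c\Big\}.
$$

*The condition on $\widehat V$ holds for $\mathcal F=\mathcal T(\bar c)$ if its RMSE is at most $e_n$ on $\mathcal T\big(200\bar c/(1-\alpha_0)\big)$.*

The class $\mathcal T(\bar c)$ allows ties of any probability. Its defining condition implies the margin condition (A5) of Shi et al. (2020) with exponent $\alpha_0$, and it follows from (A5) with any larger exponent. So the threshold $(1+\kappa_0)/4$ also applies to these margin classes, up to logarithms.

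## 3. Asymptotic Optimality

The example in Section 2.2 shows that the order $n^2$ in Theorem 2 cannot be reduced. We now show that the regret exponents forced by root-$n$ estimation are also exact. Each example is a single model, used at all sample sizes.

**Theorem 7** *For every $\kappa_0\in[0,1)$, there is a contrast model with a compact convex class $\mathcal T$ such that:*

*(i) $\Pr\{\tau(X)=0\}\ge1/2$ for every $\tau\in\mathcal T$;*

*(ii) $V_0$ can be estimated with RMSE $O(n^{-1/2})$, uniformly over $\mathcal T$;*

*(iii) $\tau$ can be estimated with mean squared $L_2(\mu)$ error $O(N^{-\kappa_0})$, uniformly over $\mathcal T$;*

*(iv) $R_N\ge cN^{-(1+\kappa_0)/4}(\log N)^{-9/2}$ for some $c>0$ and all large $N$.*

*When $\kappa_0\ge1/3$, the class is symmetric.*

Parts (ii)–(iv) match Corollary 4(i) with $\gamma=1/2$ for every $\kappa_0<1$, and the case $\kappa_0=1/3$ matches Theorem 5. The table summarizes the result.

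| Convex contrast class | Slowest regret compatible with root-$n$ estimation of $V_0$, up to logarithms |
|---|---|
| Arbitrary | $N^{-1/4}$ |
| Symmetric | $N^{-1/3}$ |
| Contrast estimable at squared rate $N^{-\kappa_0}$, $\kappa_0<1$ | $N^{-(1+\kappa_0)/4}$ |

In these models, Chebyshev's inequality gives uniformly valid intervals of length $O(n^{-1/2})$. On the other hand, the bias of a sample-splitting or subagging estimator equals minus the expected regret of its learner. By (iv), that bias can be nearly $n^{-1/4}$, whatever learner and subsample size are used. Evaluating learned regimes can therefore lose half of the convergence exponent. By Corollary 4, it never has to lose more in mean absolute error.

## 4. Multiple Time Point Study

Consider a study with $K$ decision points. At stage $k$, treatment $A^{(k)}$ is assigned on the basis of the history $H^{(k)}$, with known probabilities $\pi_k$ that are bounded away from zero. Assume consistency and sequential randomization. For a dynamic regime $d=(d_1,\dots,d_K)$, we have $V_P(d)=P\psi_d$ with

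$$
\psi_d(O)=Y\prod_{k=1}^K\frac{\mathbb I\{A^{(k)}=d_k(H^{(k)})\}}{\pi_k(A^{(k)},H^{(k)})}.
$$

The proofs of Theorems 2 and 3 use only the linearity of $V_P(d)$ in $P$ and the bound $0\le\psi_d\le1/c_0$. Both theorems therefore hold here, with $c_0$ replaced by a lower bound for $\prod_k\pi_k$. That bound is exponentially small in $K$. The next result removes it, at the price of a learner that is no longer explicit.

**Theorem 8** *Let $\mathcal P$ be a convex model for the full trajectory that is totally bounded in total variation and satisfies (B3). Let $\mathcal D$ be any class of dynamic regimes, and let $\widehat V$ be as in Theorem 3. Then*

$$
R_{N_0+2nJ}\le2\beta+9\rho\sigma\sqrt{n/J}.
$$

*In particular, RMSE at most $e_n$ implies $R_N\le11e_n$ for $N=N_0+2n\lceil n\rho^2\rceil$.*

For example, fix the law of the histories, and let the mean of a binary final outcome range over any totally bounded convex class. Then we can take $N_0=0$ and $\rho^2=\log2$. This gives $R_{2n^2}\le11e_n$ for every number of stages.

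## 5. Discussion

### 5.1. Pointwise Guarantees

Many results on the optimal value hold at each fixed law and make no claim of uniformity. They too have consequences for learning. In a closed convex contrast model, suppose that $\sqrt n(\widehat V_n-V_0)=O_P(1)$ at every $\tau$. The sets

$$
\big\{\tau\in\mathcal T:\ \Pr\nolimits_\tau(\sqrt n|\widehat V_n-V_0|>k)\le0.05\text{ for all }n\big\},\qquad k=1,2,\dots,
$$

are closed in $L_1(\mu)$ and cover $\mathcal T$. By the Baire category theorem, every nonempty open subset of $\mathcal T$ contains a closed ball of $\mathcal T$ that lies in one of these sets.

This ball is convex. Apply Theorem 2 to it, with $L=\widehat V_n-k/\sqrt n$ and $\alpha=\delta=0.05$. We obtain regret $O(N^{-1/4})$ with probability at least $3/4$, uniformly on the ball.

### 5.2. Other Functionals and Limitations

Theorems 2, 3 and 8 apply to any functional $\max_dP\psi_d$ with uniformly bounded scores. This provides a check on the exponents. For a bounded density $f$ and scores $\psi_q=2q-\int q^2$, the functional is $\int f^2$ and the regret is $\int(q-f)^2$. Consider a Hölder ball of smoothness $s$ on $[0,1]^p$, with densities bounded away from zero. The regret exponent and $\kappa_0$ both equal $2s/(2s+p)$. Corollary 4 then says that root-$n$ estimation requires $s\ge p/4$. This is the classical threshold of Bickel and Ritov (1988) and Birgé and Massart (1995).

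Our results have some limitations. Treatment probabilities are assumed known. In structured models the learner uses the model, including $\mu$ in a contrast model, and the projection may be costly to compute. The margin statement in Theorem 6 covers only exponents below one. Markov restrictions on unknown transitions are not convex, so Theorem 8 does not cover them.

## Appendix A. Proofs

Below, $C$ denotes a constant that may change from line to line. It is absolute, except in Section A.3, where it may depend on the constants in the assumed rates and on $c_0$, and in Section A.7, where it may depend on $\kappa_0$.

### A.1. Proof of Lemma 1

We compute the mean of $g$, bound its second moment, and then analyze the tilt. Let $P_u=uP+(1-u)Q$. Let $\bar T$ be the average of $T$ over seeds and orderings. It is symmetric, has the same mean as $T$, and has no larger variance. Given $U=u$, the records $O'_i$ are i.i.d. from $P_u$.

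*Step 1.* The map $u\mapsto\mathrm E_{P_u}T$ is a polynomial, and by symmetry

$$
\frac{d}{du}\mathrm E_{P_u}T=n\int\mathrm E_{P_u}\bar T(O'_1,\dots,O'_{n-1},o)\,d(P-Q)(o).
$$

The subtracted terms in $g$ do not depend on $o$, so $P-Q$ annihilates them. Integrating over $U$ gives

$$
\mathrm E(Pg-Qg)=\int_0^1\frac{d}{du}\mathrm E_{P_u}T\,du=\mathrm E_PT-\mathrm E_QT. \tag{6}
$$

*Step 2.* Condition on $U=u$, and draw an independent record $O^*\sim P_u$. Let $D_b$ be the $b$th difference in the definition of $g$, evaluated at $o=O^*$. Its two terms are conditionally i.i.d. given the subsample, seed and ordering. Hence $\mathrm ED_b^2\le2\sigma_T^2$.

In $\mathrm ED_1D_2$ we may replace $T$ by $\bar T$, because the seeds and orderings are independent. Let $\phi_k$ be the order-$k$ component in the ANOVA decomposition of $\bar T$ under $P_u$ (Efron and Stein, 1981). Put $w_k=\binom nk\mathrm E\phi_k^2$, so that $\sum_{k\ge1}w_k\le\sigma_T^2$. We have

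$$
\bar T(O'_{\mathcal I_b},O^*)-\bar T(O'_{\mathcal I_b},O'_{2n})=\sum_{S\subseteq\mathcal I_b}\big\{\phi_{|S|+1}(O'_S,O^*)-\phi_{|S|+1}(O'_S,O'_{2n})\big\}.
$$

Components indexed by different sets of records are orthogonal. The set $\mathcal I_1$ has $\binom{n-1}{k-1}$ subsets of size $k-1$, and each lies in $\mathcal I_2$ with probability at most $2^{1-k}$. Therefore

$$
\mathrm ED_1D_2\le2\sum_{k=1}^n\binom{n-1}{k-1}2^{1-k}\mathrm E\phi_k^2=\frac2n\sum_{k=1}^nk2^{1-k}w_k\le\frac{2\sigma_T^2}n.
$$

It follows that $\mathrm E(\sum_bD_b)^2\le4n\sigma_T^2$.

The arcsine density satisfies $\omega(u)^{-2}\le10u(1-u)$. Also, $u(1-u)(P+Q)\le P_u$ as measures. Thus

$$
\mathrm E(Pg^2+Qg^2)\le40n\sigma_T^2. \tag{7}
$$

*Step 3.* Let $\chi(z)=z+\sqrt{1+z^2}$. Then $\chi(z)\le1+z+z^2/2$. Since $\chi(z)\chi(-z)=1$, we also have $\log\chi(z)\ge z-z^2/2$. Consequently,

$$
\begin{aligned}
\mathrm{KL}(P\|Q^+)-\mathrm{KL}(P\|Q)&=-P\log\chi(\eta g)+\log Q\chi(\eta g)\\
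&\le-\eta(Pg-Qg)+\frac{\eta^2}2(Pg^2+Qg^2).
\end{aligned}
$$

Taking expectations and using (6) and (7) proves (2). ■

### A.2. Proof of Theorem 2

Each $T_t$ is an indicator, so (4) holds with $\sigma_T=1/2$. By the choice of $J$, its right side is at most $\delta$.

Condition on the rounds before $t$. Since $d_t$ is optimal under $Q_t\in\mathcal P$, we have $Q_t\psi_{d_t}=V_0(Q_t)$. The validity of $L$ and Hoeffding's inequality give

$$
\mathrm E_{Q_t}T_t\le\Pr\nolimits_{Q_t}\{L>V_0(Q_t)\}+\Pr\nolimits_{Q_t}\{\mathbb P_n\psi_{d_t}<V_0(Q_t)-\epsilon\}\le\alpha+\delta.
$$

Applying Hoeffding's inequality under $P$ gives

$$
\mathrm E_PT_t\ge\Pr\nolimits_P\{L>V_P(d_t)+2\epsilon\}-\delta.
$$

Averaging over $t$ and using (4), we obtain $\Pr\{L>V_P(\widehat d)+2\epsilon\}\le\alpha+3\delta$. ■

### A.3. Proofs of Theorem 3 and Corollary 4

The standard deviation of $T_t$ is at most $\sigma_T=\sigma+1/(2c_0\sqrt n)$ throughout $\mathcal P$. Since $d_t$ is optimal under $Q_t$,

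$$
\mathrm E_{Q_t}T_t\le\beta,\qquad\mathrm E_PT_t\ge V_0(P)-V_P(d_t)-\beta.
$$

Substitution in (4) proves (5). The second assertion of Theorem 3 follows by taking $\beta=\sigma=e_n$.

For the corollary, fix $0<\lambda\le1/4$ and take

$$
N_0=\lfloor N/2\rfloor,\qquad n=\lfloor\lambda N^{(1+\kappa_0)/2}\rfloor,\qquad J=\lfloor N/(4n)\rfloor.
$$

For large $N$, the learner uses at most $N$ records, and $\rho/\sqrt J\le C\sqrt\lambda\,N^{-(1+\kappa_0)/4}$.

With $\lambda=1/4$, the right side of (5) is $O(n^{-\gamma})$, which proves (i). Under the assumptions of (ii), it is at most $\{o(1)+C\sqrt\lambda\}N^{-(1+\kappa_0)/4}$ for each fixed $\lambda$. Letting $\lambda$ tend to zero after $N\to\infty$ proves (ii). ■

### A.4. Proof of Theorem 5

Write $Q_t=P_{f_t}$, and start from $f_1=0$. Define a randomized statistic $T_t$ as follows. Independently replace each of its $n$ arguments, with probability $1/2$, by a draw from $P_{-f_t}$, and then apply $\widehat V$.

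Under $P_h$ with $h\in\mathcal T$, this statistic has the law of $\widehat V$ under the contrast $(h-f_t)/2\in\mathcal T$. So its variance is at most $\sigma^2$, and by (1),

$$
\mathrm E_{P_\tau}T_t-\mathrm E_{Q_t}T_t\ge\|\tau-f_t\|_1/4-2\beta.
$$

Let $a_t=\mathrm E\,\mathrm{KL}(P_\tau\|Q_t)$ and $r_t=\mathrm E\|\tau-f_t\|_1$. Since $|\tau-f_t|\le1$, (1) gives $a_t\le4r_t/3$. Hence $r_t/4\ge r_t/8+a_t/16$. With step sizes $\eta_t=32/(t+1)$, inequalities (2) and (3) yield

$$
\frac{r_t}8\le2\beta+\frac{640n\sigma^2}{t+1}+\frac{(t-1)a_t-(t+1)a_{t+1}}{32}.
$$

Multiply by $t$ and sum, as in Lacoste-Julien et al. (2012). The last term telescopes, and we obtain

$$
\frac2{J(J+1)}\sum_{t=1}^Jt\,r_t\le16\beta+\frac{10240\,n\sigma^2}J.
$$

The regime $\mathbb I(f_t>0)$ has regret at most $\|\tau-f_t\|_1$. Returning it with probability proportional to $t$ proves the bound. The rate follows by taking $J=\lceil n^{1-\gamma}\rceil$ and using the monotonicity of $R_N$. ■

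### A.5. Proof of Theorem 8

We first give a Bayesian version of (4). It is related to the conditioning argument known as correlation rounding (Raghavendra and Tan, 2012).

**Lemma 9** *Draw $P$ from a finitely supported prior on a model satisfying (B3). Let $M_t$ be the posterior mean of $P$ given the first $N_0+2n(t-1)$ records. Let $T_t$ be a statistic of $n$ new records, chosen on the basis of those data. Suppose that it has variance at most $\sigma_T^2$ on the convex hull of the support of the prior. Then for some nonrandom $t\le J$,*

$$
\mathrm E(\mathrm E_PT_t-\mathrm E_{M_t}T_t)\le9\rho\sigma_T\sqrt{n/J},
$$

*where the outer expectation includes the prior.*

*Proof.* Among all possibly randomized estimators $Q$ based on given records, the posterior mean minimizes $\mathrm E\,\mathrm{KL}(P\|Q)$. Hence

$$
\mathrm E\,\mathrm{KL}(P\|M_1)\le\rho^2,\qquad\mathrm E\,\mathrm{KL}(P\|M_{t+1})\le\mathrm E\,\mathrm{KL}(P\|M_t^+).
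$$

Summing (2) gives (4) with $M_t$ in place of $Q_t$. At least one term is no larger than the average. ■

To prove Theorem 8, fix a finitely supported prior and take $T_t=\widehat V$. By convexity, $M_t\in\mathcal P$. Let $d_t$ be optimal under $M_t$. By linearity, $\mathrm EV_P(d_t)=\mathrm EV_0(M_t)$. For the index $t$ of Lemma 9, the Bayes regret is therefore

$$
\mathrm E\{V_0(P)-V_0(M_t)\}\le2\beta+9\rho\sigma\sqrt{n/J}.
$$

On a finite submodel, the risk vectors of randomized learners form a bounded convex set. By the separating hyperplane theorem, the minimax risk equals the supremum of the Bayes risks. So the same bound holds for the minimax regret on every finite submodel.

For fixed $N$, the expected regret is Lipschitz in $P$ with respect to total variation, uniformly over learners. Taking arbitrarily fine finite nets of $\mathcal P$ completes the proof. ■

### A.6. Proof of Theorem 6

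*Step 1: The posterior mixture is close to a single law.* Fix a finitely supported prior on $\mathcal F$. Apply Lemma 9 with $2n$ in place of $n$. Let $\Delta_t$ be the total variation distance between the posterior mixture of $P_\tau^{2n}$ and $M_t^{2n}$, and let $T_t$ be the indicator of a set attaining it. Taking $J=\lceil Cn\rho^2\rceil$, we obtain a $t$ with $\mathrm E\Delta_t\le0.01$. This uses at most $C(N_0+n+n^2\rho^2)$ records.

Write $M_t=P_m$. Draw $\tau'$ from the posterior. Given the data, $\tau'$ and the true contrast $\tau$ are i.i.d.

*Step 2: Comparison of values.* Let $\mathcal E_\lambda$ be the law, given the data, of two samples of size $n$ drawn from $P_{\tau_\lambda}$ and $P_{\tau_1}$, after averaging over $(\tau,\tau')$.

A record from $P_{\tau_\lambda}$ can be generated as follows:

- With probability $\lambda/5$, take a record from $P_{\tau'}$.
- With probability $|1-\lambda|/5$, take a record from $P_\tau$, and replace $Y$ by $1-Y$ if $\lambda>1$.
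- Otherwise, draw a record with contrast zero.

Thus $\mathcal E_\lambda$ is obtained by randomization from $2n$ records of each of $P_\tau$ and $P_{\tau'}$. If both sources are replaced by $P_m$, the result is $P_{m/5}^{2n}$ for every $\lambda$. It follows that $\mathcal E_\lambda$ and $\mathcal E_1$ differ by at most $4\Delta_t$ in total variation.

Put $\epsilon=10e_n$. Wherever its RMSE is at most $e_n$, the estimator errs by more than $\epsilon$ with probability at most $0.01$. Under $\mathcal E_1$, the estimates from the two samples therefore differ by more than $2\epsilon$ with probability at most $0.02$. Under $\mathcal E_\lambda$, this probability is at most $0.06$ after averaging over the data. Hence the inequality

$$
|V_0(P_{\tau_\lambda})-V_0(P_{\tau_1})|\le4\epsilon
$$

fails with probability at most $0.08$ for $\lambda=0$. For an independent $\lambda$ uniform on $[2,3]$, it fails with probability at most $0.18$. By (1), with probability at least $0.74$,

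$$
\|\tau\|_1\le\|\tau'\|_1+40\epsilon,\qquad\|\lambda\tau'+(1-\lambda)\tau\|_1\le\|\tau'\|_1+40\epsilon. \tag{8}
$$

*Step 3: Regret.* Let $d=\mathbb I(\tau'>0)$ and $W=\int(2d-1)\tau\,d\mu$. Integrating against $2d-1$ gives

$$
\|\lambda\tau'+(1-\lambda)\tau\|_1\ge\|\tau'\|_1+(\lambda-1)(\|\tau'\|_1-W).
$$

Since $\lambda\ge2$, (8) implies $\|\tau'\|_1-W\le40\epsilon$. The regret $(\|\tau\|_1-W)/2$ is then at most $40\epsilon$.

Apply the minimax argument of Section A.5 to the probability of failure, on a sufficiently fine net. This gives a learner whose regret is at most $40\epsilon+1/n$ with probability at least $2/3$, at every member of $\mathcal F$.

Run this learner on $\ell=\lceil\log n\rceil$ independent batches. Select the regime with the largest empirical value on $n\ell$ further records. All runs fail with probability at most $1/n$. Each empirical value has variance at most $1/(n\ell)$, so selection costs at most $2/\sqrt n$ in expectation. This proves the regret bound.

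*Step 4: Margin classes.* By convexity and symmetry, $\tau_\lambda\in\mathcal T$. The contrasts $\tau_0$ and $\tau_1$ belong to $\mathcal T(5\bar c)$.

For real $y,y'$, not both zero, let $q(\lambda)=\lambda y'+(1-\lambda)y$ and $q^*=\max_{[2,3]}|q|$. Since $y=3q(2)-2q(3)$ and $y'=2q(2)-q(3)$, we have $q^*\ge\max(|y|,|y'|)/5$. For $0<z\le1$, the set $\{\lambda\in[2,3]:|q(\lambda)|\le zq^*\}$ has measure at most $2z$. Hence

$$
\int_2^3|q(\lambda)/5|^{-\alpha_0}d\lambda\le\frac{(10/q^*)^{\alpha_0}}{1-\alpha_0}. \tag{9}
$$

We claim that the left side is at most $10\{n_-(y)+n_-(y')\}/(1-\alpha_0)$ when $q^*\ge\max(|y|,|y'|)$, where $n_-(y)=|y|^{-\alpha_0}\mathbb I(y\ne0)$. This is immediate from (9).

Otherwise $y$ and $y'$ are nonzero and have the same sign, with $|y'|<|y|$. By scaling, take $y=1$ and $y'=1-v$ with $0<v<1$, so that $q(\lambda)=1-\lambda v$. If $v\le1/4$, then $|q|\ge1/4$ on $[2,3]$, and the integral is at most $20$. If $v>1/4$, rearrangement bounds it by $(10/v)^{\alpha_0}/(1-\alpha_0)$. Thus in all cases,

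$$
\int_2^3|q(\lambda)/5|^{-\alpha_0}d\lambda\le\frac{20}{1-\alpha_0}\{n_-(y)+n_-(y')\}.
$$

Integrating over $x$, the margin integral of $\tau_\lambda$ has mean at most $40\bar c/(1-\alpha_0)$. By Markov's inequality, $\tau_\lambda\in\mathcal T\big(200\bar c/(1-\alpha_0)\big)$ for a set of $\lambda\in[2,3]$ of measure at least $0.8$, and $\tau_\lambda\in\mathcal T\big(400\bar c/(1-\alpha_0)\big)$ for a set of measure at least $0.9$.

The second statement gives the condition on $\widehat V$ as worded, with $400$ in place of $200$. The first gives it with measure $0.8$ in place of $0.9$, which is the sense in which the last sentence of Theorem 6 is to be read, and this suffices for the regret bound. Indeed, (8) then holds with probability at least $0.64$. Step 3 goes through with success probability $0.635>1-e^{-1}$ in place of $2/3$, so all $\ell$ runs still fail with probability at most $1/n$. ■

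### A.7. Proof of Theorem 7

We use linear contrasts on a finite design whose $L_1$ norm is almost Euclidean. The value then depends essentially on the length of a coefficient vector, while the OTR depends on its direction. This is the mechanism of Kong et al. (2020). We adapt it to bounded contrasts and to all sample sizes at once. Here $|\cdot|$ also denotes the Euclidean norm.

**Lemma 10** *For all large $p$, there are $M=p^6$ vectors $x_i\in\mathbb R^p$ of length $\sqrt p$ with the following properties. The eigenvalues of $\Sigma=M^{-1}\sum_ix_ix_i^\top$ lie in $[1/2,2]$, and*

$$
F(\theta):=M^{-1}\sum_i|\theta^\top x_i|=c_p|\theta|+H(\theta),
$$

*where $1/\sqrt3\le c_p\le1$, $H(0)=0$, and $H$ is $(C/p)$-Lipschitz.*

*Proof.* Draw the $x_i$ independently and uniformly from the sphere of radius $\sqrt p$. Let $c_p$ be the mean absolute value of one coordinate. That coordinate has second moment $1$ and fourth moment at most $3$, so Hölder's inequality gives the bounds on $c_p$. The expected squared Frobenius norm of $\Sigma-I$ is at most $p^2/M$.

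For almost every $\theta$, the gradient $\nabla H(\theta)$ is the centered empirical mean of $\operatorname{sgn}(\theta^\top x)x$. By symmetrization, contraction and the VC bound for halfspaces, each coordinate has expected supremum over $\theta$ at most $C\sqrt p\sqrt{p/M}$ in absolute value. Summing over the coordinates gives $\mathrm E\sup_\theta|\nabla H(\theta)|\le C/p$. By Markov's inequality, a suitable design exists. ■

*Step 1: The model.* The covariate space has one block for each $k\ge k_0$, where $k_0$ is a large constant. Suppressing the index $k$, define

$$
p=2^k,\qquad s=p^{1/(1-\kappa_0)},\qquad m=k^{-4}\max(p/s,\ p^{-1/2}),
$$

$$
v=k^{-2}m^{1/2}p^{-1/4},\qquad a^2=\frac{p}{k^4sm},\qquad\Lambda=\sqrt{2\log(4M)}.
$$

Then $a\le1$ and $v\le m$. If $\kappa_0\ge1/3$, then $p/s\le p^{-1/2}$, and so $v=m$.

Block $k$ has two strata, of masses $v$ and $m-v$. Within each, the covariate is uniform on the design of Lemma 10. Set $\tau^\circ=0$ on the first stratum and $\tau^\circ=1/4$ on the second. On the block, let

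$$
\tau=\tau^\circ+\vartheta^\top x,\qquad\vartheta=\frac{a\theta}{4\Lambda},\qquad\theta\in\Theta=\Big\{\theta:|\theta|\le1,\ \max_i|\theta^\top x_i|\le\Lambda\Big\}.
$$

The parameters of different blocks vary freely. The remaining mass, which is at least $1/2$, is placed on one point where $\tau=0$.

This proves (i). The class is convex, compact in $L_1(\mu)$ and bounded by $1/2$. When $\kappa_0\ge1/3$, the second strata have mass zero, so the class is symmetric.

*Step 2: Estimation of the value.* Since $\tau\ge0$ on the second strata,

$$
\|\tau\|_1=\sum_kv_kF_k(\vartheta_k)+\mathrm E\{Z\,\mathbb I(X\text{ is in a second stratum})\}.
$$

A sample mean estimates the last term with RMSE at most $n^{-1/2}$.

For block $k$, the vector

$$
\xi=m^{-1}\{Z-\tau^\circ(X)\}\,\Sigma^{-1}x\;\mathbb I(X\text{ is in block }k)
$$

has mean $\vartheta$ and covariance at most $(4/m)I$. Let $\vartheta+\varepsilon$ and $\vartheta+\varepsilon'$ be its averages over two disjoint halves of the sample. Estimate $F(\vartheta)$ by

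$$
\widehat F=c_p\big\{(\vartheta+\varepsilon)^\top(\vartheta+\varepsilon')\big\}_+^{1/2}+H(\vartheta+\varepsilon).
$$

For $y>0$, we have $|(y^2+r+r')_+^{1/2}-y|\le|r|/y+|r'|^{1/2}$. Hence

$$
|\widehat F-F(\vartheta)|\le\frac{|\vartheta^\top(\varepsilon+\varepsilon')|}{|\vartheta|}+|\varepsilon^\top\varepsilon'|^{1/2}+\frac Cp|\varepsilon|,
$$

where the first term is omitted if $\vartheta=0$. The second moments of the three terms are at most $C/(nm)$, $C\sqrt p/(nm)$ and $C/(pnm)$, respectively. The RMSE of $v\widehat F$ is therefore at most

$$
Cvp^{1/4}(nm)^{-1/2}=Ck^{-2}n^{-1/2}.
$$

Unobserved blocks have $\widehat F=0$, so the estimator is a finite sum. Minkowski's inequality proves (ii).

*Step 3: Estimation of the contrast.* Given $N$ records, estimate $\vartheta_k$ by the sample mean of $\xi$ if $s_k\le N$, and by zero otherwise. The mean squared error for $\tau$ is at most

$$
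C\sum_{k:s_k\le N}\frac{p_k}N+\sum_{k:s_k>N}k^{-4}s_k^{-\kappa_0}\le CN^{-\kappa_0}.
$$

Truncation to $[-1/2,1/2]$ does not increase it. This proves (iii).

*Step 4: The regret lower bound.* Choose the smallest $k$ with $s_k\ge N$, and set the parameters of all other blocks to zero. Draw $\theta$ uniformly from $\{-p^{-1/2},p^{-1/2}\}^p$, conditionally on $\theta\in\Theta$. By Hoeffding's inequality, the conditioning event has probability at least $1-2Me^{-\Lambda^2/2}=1/2$.

Comparing with the law at $\theta=0$ and using (1), the mutual information between $\theta$ and the data is at most $Nma^2\le p/k^4$.

For any learned regime $\widehat d$, evaluated on the first stratum, put

$$
w=M^{-1}\sum_i\{2\widehat d(x_i)-1\}x_i.
$$

Since the eigenvalues of $\Sigma$ are at most $2$, we have $|w|^2\le2$. The regret on this stratum equals

$$
\frac{av}{8\Lambda}\{F(\theta)-\theta^\top w\}. \tag{10}
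$$

Consider the product of the unconditioned uniform law of $\theta$ and the marginal law of $w$. The joint law of $(\theta,w)$ has divergence at most $p/k^4+\log2$ from this product. Under the product, $\theta^\top w$ is sub-Gaussian with variance proxy $2/p$. The Donsker–Varadhan inequality gives

$$
\mathrm E\,\theta^\top w\le2\big(k^{-4}+p^{-1}\log2\big)^{1/2}\le1/4
$$

when $k_0$ is large. Lemma 10 gives $F(\theta)\ge1/2$. By (10),

$$
R_N\ge\frac{av}{32\Lambda}=\frac{s^{-(1+\kappa_0)/4}}{32k^4\Lambda}.
$$

Finally, $s\asymp N$, $k\asymp\log N$ and $\Lambda\asymp\sqrt{\log N}$. This proves (iv). ■
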